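# Sharp Limits on the Threshold Grid in Extremal-Loss Tests of Conditionally Dominant Expectile and Quantile Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of forecast dominance maximize a loss difference over the thresholds that index the extremal consistent loss functions. We show that the choice of thresholds determines how much serial dependence such a test can bear. We consider $n$ one-step forecasts, thresholds in a bounded interval, and a benchmark that conditionally dominates its competitor. For quantiles we also assume a conditional density bounded below near the benchmark.

For stationary data with bounded marginal densities, we find exactly when the positive part of the statistic of Yen and Yen (2017) vanishes throughout this class. The condition links the mesh of the grid, the strong mixing rate $a(j)$ and the error moments. For quantiles or bounded errors, a mesh of order $n^{-1/2}$ needs no mixing rate, a finer polynomial mesh needs exactly $a(j)=o(1/\log j)$, and the continuum needs exactly $a(j)=o(1/j)$. Our counterexamples have the true conditional functional as benchmark. For an i.i.d. benchmark with bounded errors and a mesh of at most $n^{-1/2}$, we also find the exact worst-case order of the statistic over arbitrary competitors.

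## 1 Introduction

Different consistent loss functions can rank two forecasts of an expectile or a quantile differently. Ehm et al. (2016) show that these losses are mixtures of extremal losses indexed by a threshold $\theta$. Yen and Yen (2017) turn this into a test. Their null hypothesis is that a benchmark is no worse than a competitor at any threshold. Their statistic is the largest scaled sample loss difference over $\theta$, and their critical value comes from a re-centered stationary bootstrap.

Their theory needs fast mixing. If the errors have $s$ moments and the mixing coefficients decay like $j^{-\rho}$, their Assumption 1 requires $\rho>\max\{3,2s/(s-2)\}$. They treat the set of thresholds as a matter of computing time, and suggest all sample points or a subset of them. We ask how far the mixing assumption can be weakened, and find that the answer depends on that set.

We study the part of the null in which the benchmark dominates conditionally on the forecasters' information. This includes the *ideal* benchmark, the true conditional expectile or quantile. Here a one-sided Diebold and Mariano (1995) test with a fixed loss needs no mixing rate, so any requirement comes from the maximization over $\theta$. We work with one-step forecasts and a bounded range of thresholds. For quantiles we assume a local lower bound on the conditional density. Our lower bounds apply to the whole null, whereas our sufficient conditions apply to this part only.

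Theorem 1 gives a necessary and sufficient condition, for stationary data with bounded marginal densities, under which the statistic shows no spurious advantage. It covers every sequence of equally spaced grids, every mixing rate and every moment order above two. In particular, $n^{-1/2}$ is the finest mesh that is safe at all mixing rates. Theorem 2 removes all regularity conditions on the competitor. Theorem 3 gives conditions under which the bootstrap test rejects an ideal benchmark with probability approaching one.

The closest work is Ehm and Krüger (2018), who study conditional dominance and replace mixing by sufficient conditions on the local clustering of forecasts. Koul and Stute (1999) and Escanciano (2007) give sufficient conditions for empirical processes with martingale marks. Pohle et al. (2026) treat a fixed finite vector of scores. For centered empirical processes under strong mixing, see Rio (2017) and, recently, arXiv:2612.26461. General theorems of that kind cannot reach logarithmic rates, at which even the ordinary central limit theorem can fail. The exponent $s/(s-2)$ is known to be critical for that theorem (Davydov, 1973; Doukhan et al., 1994). It reappears below in examples where every single-loss test is valid.

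Our examples use bisection, whose effect on threshold classes is well known in online learning (Littlestone, 1988; Rakhlin et al., 2015). Bisecting in stages is due to Ben-David et al. (2009). Under dominance, however, a competitor pays for departing from the benchmark. The balance between this cost and the gain from bisection produces the critical mesh. To our knowledge, the resulting trade-off among mesh, mixing and moments is new.

Section 2 introduces the losses and Section 3 states the results. Section 4 constructs the examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Consistent loss functions and conditional dominance

### 2.1 Extremal consistent loss functions

Fix $\alpha\in(0,1)$ and put
$$
V(\theta,y)=\begin{cases}1\{y\le\theta\}-\alpha&\text{for the }\alpha\text{-quantile},\\ |1\{y\le\theta\}-\alpha|\,(\theta-y)&\text{for the }\alpha\text{-expectile}.\end{cases}
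$$
The extremal loss of a forecast $x$ equals $1\{x>\theta\}V(\theta,y)$ plus a term free of $x$. For a benchmark $X_{1t}$ and a competitor $X_{2t}$ of $Y_{t+1}$, the loss difference is therefore
$$
d_t(\theta)=\sigma_t(\theta)V(\theta,Y_{t+1}),\qquad \sigma_t(\theta)=1\{X_{1t}>\theta\}-1\{X_{2t}>\theta\}.
$$
The null of Yen and Yen is $E\,d_t(\theta)\le0$ for all $\theta$.

### 2.2 Conditional dominance

**Assumption 1.** For some filtration, $X_{1t}$ and $X_{2t}$ are $\mathcal F_t$-measurable, $Y_{t+1}$ is $\mathcal F_{t+1}$-measurable, and
$$(X_{1t}-X_{2t})\,E[V(X_{1t},Y_{t+1})\mid\mathcal F_t]\le0 .$$
For quantiles, there is $\kappa\in(0,1]$ such that, given $\mathcal F_t$, $Y_{t+1}$ has a density of at least $\kappa$ on $[X_{1t}-\kappa,X_{1t}+\kappa]$. For expectiles, put $\kappa=\min(\alpha,1-\alpha)$.

An ideal benchmark makes the conditional expectation zero, and so satisfies the inequality against every competitor. Since $V$ is nondecreasing in $\theta$, with slope at least $\kappa$ for expectiles, Assumption 1 gives
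$$
E[d_t(\theta)\mid\mathcal F_t]\le-\kappa\min\{|\theta-X_{1t}|,\kappa\}\,|\sigma_t(\theta)|. \tag{1}
$$

Suppose the data are stationary and ergodic and $X_{1t}$ has no atoms. Take any mixture of extremal losses with finite expected values. By (1), its loss difference either vanishes almost surely or has a negative mean. A one-sided Diebold–Mariano test with that loss therefore eventually stops rejecting.

## 3 Forecast accuracy tests on a grid of thresholds

### 3.1 The test statistics

Rescale the range of thresholds to $[0,1]$. For a mesh $\Delta_n\in(0,1]$ let $\Theta_n=[0,1]\cap\Delta_n\mathbb Z$, and for $\Delta_n=0$ let $\Theta_n=[0,1]$. The statistic is
$$
\hat S_n=\sup_{\theta\in\Theta_n}n^{-1/2}\sum_{t=1}^n d_t(\theta).
$$
Under the conditions just stated, $E\,d_t(\theta)=0$ forces $d_t(\theta)=0$ almost surely. The limit in Theorem 1 of Yen and Yen, read for one benchmark and one competitor, is then $0$ or $-\infty$. So we ask when $\hat S_n^+=\max(\hat S_n,0)$ tends to zero.

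### 3.2 Properties of the test statistics

**Assumption 2.** For expectiles, $\|Y_{t+1}-X_{1t}\|_s<\infty$ for a given $s\in(2,\infty]$. For quantiles no moment is required, and we set $s=\infty$.

**Assumption 3.** The process $(X_{1t},X_{2t},Y_{t+1})$ is strictly stationary, and each coordinate has a bounded density. Its strong mixing coefficient at lag $j$ is at most $a(j)$, where $a$ is nonincreasing, $a\le1$ and $a(j)\to0$.

Let $\mathcal P(a,s)$ be the class of processes satisfying Assumptions 1–3. With $\nu=1-2/s$ and $1/0=\infty$, define
$$
q_n=\min\{q\in\mathbb N: a(q)\le q/n\},\qquad u_n=q_n/n,
$$
$$
\ell_n=\min\Big\{q_n,\ \log\Big(e+\frac1{\sqrt n\,\Delta_n}\Big)\Big\},\qquad \Gamma_n=\ell_n\,u_n^{\nu}.
$$
Note that $u_n\to0$. Informally, $q_n$ is the longest spell of dependence that a sample of size $n$ is likely to contain, and $\ell_n$ is the number of useful bisections within that spell.

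**Theorem 1.** *We have $\hat S_n^+\to_p0$ for every process in $\mathcal P(a,s)$ if and only if*
$$
\Gamma_n\to0\quad(s=\infty),\qquad\qquad \Gamma_n=O(1)\quad(s<\infty). \tag{2}
$$
*If (2) fails, there are $c>0$ and a process in $\mathcal P(a,s)$ with an ideal benchmark such that $\limsup_n P(\hat S_n>c)>0$. If $\limsup_n\Gamma_n=\infty$, the process can be chosen so that $\hat S_n\to_p\infty$ along a subsequence. The statements for $\Delta_n\equiv0$ also hold when $\Theta_n$ is the set of sample points in $[0,1]$.*

**Corollary 1.** *Condition (2) takes the following forms.*

| Thresholds | $s=\infty$ | $2<s<\infty$ |
|---|---|---|
| $\liminf\sqrt n\,\Delta_n>0$ | always holds | always holds |
| $\Delta_n=n^{-c}$, $c>1/2$ | $a(j)=o(1/\log j)$ | $a(j)=O((\log j)^{-s/(s-2)})$ |
| continuum or sample points | $a(j)=o(1/j)$ | $a(j)=O(j^{-s/(s-2)})$ |

*If $\liminf\sqrt n\,\Delta_n=0$, then $\limsup_n\Gamma_n=\infty$ for some mixing rate $a$.*

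Thus the $O(n)$ sample points need polynomial mixing, while a fixed grid of $n^{100}$ points needs only logarithmic mixing. For quantiles the coarse grid also loses little signal. Bounded densities make $E\,d_t(\theta)$ Lipschitz, so the grid lowers $\sqrt n\sup_\theta E\,d_t(\theta)$ by $O(\sqrt n\,\Delta_n)$.

The next theorem lets the competitor be nonstationary and depend on $n$. Put $\Lambda_n=\min\{n,\log(1/\Delta_n)\}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $(X_{1t},Y_{t+1})$ be strictly stationary.*

*(a) If $X_{1t}$ is ergodic and has no atoms, and $\liminf\sqrt n\,\Delta_n>0$, then $\hat S_n^+\to_p0$.*

*(b) If $(X_{1t},Y_{t+1})$ alone satisfies Assumption 3, $\Delta_n\ge n^{-3}$ and (2) holds, then $\hat S_n^+\to_p0$.*

*(c) If the $X_{1t}$ are i.i.d. with a bounded density, $s=\infty$ and $\Delta_n\le n^{-1/2}$, then*
$$\hat S_n^+=O_p\big(n^{-1/6}\Lambda_n^{2/3}\big).$$
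*This order is attained. In Model A below, the benchmark is ideal and $P(\hat S_n\ge c\,n^{-1/6}\Lambda_n^{2/3})\to1$ for some $c>0$.*

Over the class in (c), a grid is therefore safe against all competitors exactly when $\log(1/\Delta_n)=o(n^{1/4})$.

### 3.3 Bootstrap critical values

The stationary bootstrap of Politis and Romano (1994) joins circular blocks with uniform starting points and geometric lengths of mean $b_n$, and truncates the result at $n$ dates. If date $t$ is drawn $W_t$ times, the re-centered statistic is
$$\hat S_n^*=\sup_{\theta\in\Theta_n}n^{-1/2}\sum_t(W_t-1)d_t(\theta).$$
Fix $\gamma\in(0,1)$. Let $\hat c_n$ be the bootstrap $(1-\gamma)$-quantile, computed exactly or from any number of replications.

**Theorem 3.** *(a) Suppose $\limsup_n\Gamma_n=\infty$ and $b_n=o(q_n)$. Then some process in $\mathcal P(a,s)$ with an ideal benchmark satisfies $\limsup_nP(\hat S_n>\max\{\hat c_n,K\})=1$ for every constant $K$.*

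*(b) In Model A, if $\Delta_n\le n^{-1/2}$ and $b_n=o(n^{1/3}\Lambda_n^{2/3})$, then $P(\hat S_n>\hat c_n)\to1$.*

Part (b) covers every $b_n=o(n)$ on the continuum. It covers the usual choice $b_n\asymp n^{1/3}$ on every grid with $\Delta_n\le n^{-1/2}$. A safe grid alone is thus not enough, because the critical value can collapse faster than the statistic.

The remedy is a small fixed floor, as in Andrews and Shi (2013). Whenever $\hat S_n^+\to_p0$, the test with critical value $\max\{\hat c_n,\epsilon\}$ rejects with probability tending to zero. Part (a) shows that no floor helps once $\Gamma_n$ is unbounded, if $b_n=o(q_n)$.

## 4 Examples

### 4.1 Bisection runs

Let the $\eta_t$ be i.i.d. uniform on an interval of length one, shifted so that their $\alpha$-quantile or $\alpha$-expectile is zero. Then the $\zeta_t=V(0,\eta_{t+1})$ are i.i.d., centered, nondegenerate and bounded by one.

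A *run* on $[x,x+\delta)$ uses $Dm$ dates, split into $D$ consecutive stages of $m$ dates. Throughout stage $i$ it proposes the midpoint $x_t$ of its current interval. Let $Z_i=-\sum\zeta_t$, summed over that stage. The run then keeps the lower half of the interval if $Z_i>0$ and the upper half otherwise, both half-open. Proposals depend only on the past.

In both models $Y_{t+1}=X_{1t}+M\eta_{t+1}$, where $M\ge1$ is known at date $t$ and $M=1$ when $s=\infty$. The benchmark is ideal and Assumption 1 holds. If $0\le X_{2t}-X_{1t}\le r\le1$, then
$$
d_t(\theta)=-1\{X_{1t}\le\theta<X_{2t}\}\,\big(M\zeta_t+R_t(\theta)\big). \tag{3}
$$
On this interval $R_t(\theta)$ is nondecreasing from zero and is bounded by $R_t^r$. Here $R_t^r=r$ for expectiles and $R_t^r=1\{0<\eta_{t+1}\le r\}$ for quantiles. In both cases $0\le R^r_t\le1$ and $ER_t^r\le r$.

### 4.2 Model A

Let the $X_{1t}$ be i.i.d. uniform on $[0,1]$ and independent of the $\eta_t$, and let $M=1$. For a small constant $c_0\le1/4$, put
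$$
r=c_0(\Lambda_n/n)^{1/3},\qquad D=\lfloor c_0\Lambda_n/4\rfloor,\qquad m=\lfloor nr/(2D)\rfloor .
$$
Call a date *active* if $X_{1t}\in(1/2-r,1/2]$. On the first $Dm$ active dates, the competitor reports the proposals of a run on $[1/2,1/2+r)$. On all other dates it copies the benchmark.

### 4.3 Model B

For each type $k\ge1$ and each date, independently, a *spell* of type $k$ starts with probability $\pi_k/N_k$ and lasts $N_k=D_km_k$ dates. Each spell has its own location $U$, uniform on $(2^{-k},\,3\cdot2^{-k-1})$. On its dates it performs a run on $[U,U+\delta_k)$ with $D_k$ stages. Starts, locations and the $\eta_t$ are independent.

At each date the running spell of lowest type is *displayed*, with ties going to the latest start. Then $X_{1t}=U$, $X_{2t}$ is that spell's proposal, and $M=M_k$. If no spell is running, $X_{1t}=X_{2t}$ is a fresh uniform variable on $[0,1]$ and $M=1$. The process is strictly stationary.

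Suppose (2) fails. In Case I, $\limsup\Gamma_n=\infty$, and we put $\mu_k=k$. In Case II, $s=\infty$ and $0<\limsup\Gamma_n<\infty$, and we put $\mu_k=1$. Take a subsequence on which $\Gamma_n$ tends to its upper limit. Since $u_n\to0$, along it $\ell_n\to\infty$, $q_n\to\infty$ and $\sqrt n\,\Delta_n\to0$. For $n=n_k$ in this subsequence, set
$$
\pi_k=\frac{u_n}4,\quad D_k=\Big\lfloor\frac{\ell_n}{8\mu_k}\Big\rfloor,\quad m_k=\Big\lfloor\frac{q_n}{4\mu_kD_k}\Big\rfloor,\quad M_k=(2^k\pi_k)^{-1/s},\quad \delta_k=n^{-1/2}.
$$
Let $G_k=M_kD_k\sqrt{m_k/n}$. Once $D_k\ge1$,
$$
\frac{q_n}{8\mu_k}\le N_k\le\frac{q_n}{4\mu_k},\qquad \mu_k\le\frac{n\pi_k}{N_k}\le2\mu_k,\qquad G_k^2\ge\frac{2^{-2k/s}\,\Gamma_n}{128\,\mu_k^2}. \tag{4}
$$

Give all quantities of index zero the value one. Choose each $n_k$ so large that
$$
\pi_k\le\min\{4^{-k},\pi_{k-1}/2\},\qquad \delta_k\le8^{-k},\qquad \delta_k2^{-D_k}\ge\Delta_{n_k},
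$$
$$
D_k\ge4k^3,\qquad N_k\ge kN_{k-1},\qquad n_k\ge4^kn_{k-1}.
$$
The third inequality is available because $2^{D_k}\le(e+1/(\sqrt n\Delta_n))^{1/8}$. In Case I we also require $G_k\ge kN_{k-1}\max_{i<k}M_i$. For Theorem 3 we further require $b_{n_k}\le N_k/k^3$.

## 5 Conclusions

Under Assumptions 1–3, the mesh, the mixing rate and the moment order enter through the single quantity $\Gamma_n$. About $\sqrt n$ equally spaced thresholds, together with a floor on the critical value, protect a conditionally dominant benchmark at every mixing rate. No grid of finer order does so.

Our examples lie outside the assumptions of Yen and Yen, so they limit extensions of their theorems without contradicting them. We have not proved sufficiency for the whole unconditional null. In Case II we prove that the limit of the statistic fails, but not that the bootstrap test over-rejects.

## 6 Appendix

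### 6.1 Some lemmas

Constants $C,c$ do not depend on $n$, $k$ or $K$. Put
$$\xi_t=V(X_{1t},Y_{t+1})-E[V(X_{1t},Y_{t+1})\mid\mathcal F_t].$$
Let $w_t=1$ for quantiles and $w_t=\xi_t^2+E[\xi_t^2\mid\mathcal F_t]$ for expectiles. If $s=\infty$, then $w_t\le\bar w$ for a constant $\bar w\ge1$. If $s<\infty$, the $w_t^{s/2}$ are uniformly integrable by stationarity and Jensen's inequality.

Hölder's inequality gives $n^{-1}\sum_{t\in A}w_t\le(|A|/n)^\nu(n^{-1}\sum_{t\in A}w_t^{s/2})^{2/s}$. Hence, for any random family of sets $A\subset\{1,\dots,n\}$ with $\max|A|=O_p(nv_n)$ and $v_n\to0$,
$$
\max_A\frac1n\sum_{t\in A}w_t=\begin{cases}O_p(v_n),&s=\infty,\\ o_p(v_n^\nu),&s<\infty.\end{cases}\tag{5}
$$

**Lemma 1.** *Let $\sigma_t\in\{0,\operatorname{sgn}(X_{1t}-X_{2t})\}$ and $\vartheta_t$ be $\mathcal F_t$-measurable, with $\sigma_t(\vartheta_t-X_{1t})\le0$. Put $e_t=\sigma_tV(\vartheta_t,Y_{t+1})$. Then $e_t\le\sigma_t\xi_t$, and*
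$$
E\big[\exp(\lambda\sigma_t\xi_t-\lambda^2|\sigma_t|w_t)\mid\mathcal F_t\big]\le1\qquad(\lambda>0),\tag{6}
$$
$$
E\big[\exp\big(\lambda e_t-\lambda^2w_t1\{|\vartheta_t-X_{1t}|\le\lambda w_t/\kappa\}\big)\mid\mathcal F_t\big]\le1\qquad(0<\lambda\le\kappa^2).\tag{7}
$$
*In particular, this applies to $e_t=d_t(\theta)$.*

*Proof.* Monotonicity of $V$ and Assumption 1 give $e_t\le\sigma_t\xi_t$. For quantiles, (6) is Hoeffding's lemma. For expectiles it follows from $e^{x-x^2}\le1+x+x^2$, a standard self-normalization (cf. Delyon, 2009).

Write $z=|\vartheta_t-X_{1t}|$. For expectiles, $e_t\le\sigma_t\xi_t-\kappa|\sigma_t|z$, so the exponent in (7) is at most the exponent in (6). For quantiles, $|\lambda e_t|\le1$. As in (1),
$$E[e^{\lambda e_t}\mid\mathcal F_t]\le1+|\sigma_t|\big(\lambda^2-\lambda\kappa\min\{z,\kappa\}\big).$$
This is at most $e^{\lambda^2}$, and it is at most one when $z>\lambda/\kappa$. ∎

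The next lemma locates the critical mesh. It uses no mixing condition.

**Lemma 2.** *Let $\delta\ge n^{-3}$. Let the sites $I$ be the points $j\delta\in[0,1]$ or, when $\delta=n^{-3}$, possibly the intervals $[j\delta,(j+1)\delta]$ starting at these points. For each site let $e_t(I)$ be as in Lemma 1, with $\vartheta_t\in I$. Put*
$$
g_n=\log\Big(e+\frac1{\sqrt n\,\delta}\Big),\qquad \Omega_n=\sup_x\frac1n\sum_{t\le n}w_t1\{|X_{1t}-x|\le n^{-1/3}\}.
$$
*If $g_n\Omega_n\to_p0$, then $\max_In^{-1/2}\sum_{t\le n}e_t(I)\le o_p(1)$.*

*Proof.* Fix $K\ge2$. Let $k_0=\lceil\log_2(Kg_n)\rceil$ and $k_1=\lceil2\log_2\log n\rceil$. For large $n$ we have $g_n\le3\log n$, so $k_0<k_1$. Let $H_k=2^{4k/(s-2)}$ if $s<\infty$, and $H_k=\bar w$ otherwise. Put
$$
\lambda_k=2^k/\sqrt n,\qquad r_k=\lambda_kH_k/\kappa,\qquad \beta_k=n4^{-k}/H_k .
$$
For large $n$ and all $k\le k_1$, we have $\lambda_k\le\kappa^2$, $\beta_k\ge1$ and $r_k+n^{-3}\le n^{-1/3}$.

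For $k_0<k\le k_1$, let $\tau_k(I)$ be the first $t$ at which
$$\#\{i\le t:\operatorname{dist}(X_{1i},I)\le r_k\}\ge\beta_k,$$
capped at $n$. Set $\tau_{k_0}=n$ and $\tau_{k_1+1}=0$. These stopping times are nonincreasing in $k$. So the sets $J_k(I)=(\tau_{k+1},\tau_k]$, for $k_0\le k\le k_1$, partition the dates.

Each $X_{1t}$ lies within $r$ of at most $2r/\delta+2$ sites. For $k<k_1$, the number of sites with $\tau_{k+1}(I)<n$ is therefore at most the non-random number
$$
\mathcal N_k=n(2r_{k+1}/\delta+2)/\beta_{k+1},\qquad\text{and}\qquad\log\mathcal N_k\le C(k+g_n).
$$
For $k=k_1$ take $\mathcal N_k=2n^3$. Define
$$\Pi_k(I)=\sum_{t\in J_k(I)}w_t1\{\operatorname{dist}(X_{1t},I)\le\lambda_kw_t/\kappa\}.$$
Apply (7) after the stopping time $\tau_{k+1}(I)$ and sum over sites. This gives
$$
E\sum_I1\{\tau_{k+1}(I)<n\}\exp\Big(\lambda_k\sum_{t\in J_k(I)}e_t(I)-\lambda_k^2\Pi_k(I)\Big)\le\sum_IP(\tau_{k+1}(I)<n)\le\mathcal N_k .
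$$
Hence, outside an event of probability at most $\sum_{k\ge k_0}e^{-k}\le2/K$, we have for all $k$ and $I$
$$
\sum_{t\in J_k(I)}e_t(I)\le(\log\mathcal N_k+k)/\lambda_k+\lambda_k\Pi_k(I).
$$

Let $\bar Z_n=n^{-1}\sum_tw_t^{s/2}=O_p(1)$ if $s<\infty$, and $\bar Z_n=0$ otherwise. Dates with $w_t>H_k$ contribute at most $n4^{-k}\bar Z_n$ to $\Pi_k$. The other dates contribute at most $2H_k\beta_k=2n4^{-k}$ when $k>k_0$, and at most $n\Omega_n$ when $k=k_0$. Summing over $k$,
$$
\max_I n^{-1/2}\sum_te_t(I)\le \frac{C(\log K+1+\bar Z_n)}K+\frac C{\log n}+2Kg_n\Omega_n .
$$
Let $n\to\infty$ and then $K\to\infty$. ∎

An exact condition requires an occupancy bound with no logarithmic loss. We use the covariance inequality of Dehling and Philipp (1982, Lemma 2.2). Let $F,F'$ be random elements of a separable Hilbert space, with norms bounded by $f,f'$. If their $\sigma$-fields have strong mixing coefficient at most $\epsilon$, then for a universal $C$
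$$
|E\langle F,F'\rangle-\langle EF,EF'\rangle|\le C\epsilon ff'.\tag{8}
$$

**Lemma 3.** *Let $(U_t)$ take values in a countable set, with mixing coefficients at most $a(\cdot)$ and $P(U_t=I)\le p$ for all $I,t$. For every integer $q\ge1$,*
$$
P\Big(\max_I\#\{t\le n:U_t=I\}>50q\Big)\le C\,\frac nq\Big(a(q)+\frac{np}q\Big).
$$

*Proof.* We may assume $q\le n$. Cut the dates into blocks of length $q$, and treat odd and even blocks separately. Consider the $B\le2n/q$ blocks of one parity. Let $F_j(I)$ be the count of $I$ in the $j$th of them, divided by $q$. Then $\|F_j\|_1\le1$ and $EF_j(I)\le p$. Across any cut of this sequence the mixing coefficient is at most $a(q)$. Put $\epsilon=a(q)+Bp$ and $w=\lceil B^{1/3}\rceil$. We may assume $B\epsilon\le1$.

*Within windows.* For a set $J$ of at most $w$ consecutive indices, let $R(J)=\max_I\sum_{j\in J}F_j(I)$. If $R(J)>2$, then $\sum_{i<j,\ i,j\in J}\langle F_i,F_j\rangle>1$. So (8) gives $P(R(J)>2)\le Cw^2\epsilon$.

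We improve this by the stopping argument of Hoffmann-Jørgensen (1974). If $R(J)>5$, stop at the first index at which the running value of $R$ exceeds 2. That value is at most 3, so the remaining indices also have $R>2$. Summing over the stopping index, and using $w^3\epsilon\le8$,
$$
P(R(J)>5)\le(Cw^2\epsilon)^2+w\,a(q)\le C'w\epsilon .
$$
Partition the indices into at most $2B/w$ such windows $J_i$. Outside an event of probability $CB\epsilon$, every $R(J_i)\le5$.

*Across windows.* Put $T_i(I)=\min\{1,\sum_{j\in J_i}F_j(I)\}$, so that $\|T_i\|_2^2\le w$ and $ET_i(I)\le wp$. Let $A_i(x)=\{I:T_1(I)+\dots+T_i(I)\ge x\}$, and let $A(x)$ be the last of these sets. A member of $A(x+2)$ receives mass at least one after it first reaches $x$. Thus, on the event $|A(x)|\le h$,
$$
|A(x+2)|\le\sum_i1\{|A_{i-1}(x)|\le h\}\,\langle1_{A_{i-1}(x)},T_i\rangle .
$$
For $h\le B$, (8) bounds the mean of the right side by
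$$(2B/w)\big(hwp+Ca(q)\sqrt{hw}\big)\le CB\epsilon\sqrt{h/w}.$$

We always have $|A(1)|\le B$. Taking $h=B$ and using $\sqrt{B/w}\le w$, Markov's inequality gives $P(|A(3)|>w)\le CB\epsilon$. Taking $h=w$ then gives $P(A(5)\neq\emptyset)\le CB\epsilon$. Outside all the exceptional events, $\sum_jF_j(I)\le5\sum_iT_i(I)<25$ for every $I$. ∎

Let $q'\ge q_n$ be an integer, and apply Lemma 3 with $q=Kq'$. Since $(n/q)\,a(q)\le1/K$, we obtain
$$
(n/q')^2p\to0\quad\Longrightarrow\quad\max_I\#\{t\le n:U_t=I\}=O_p(q').\tag{9}
$$

**Lemma 4.** *Consider a run with $D\ge4$, and a non-random set $A$ containing at least half of its dates. There is a random half-open interval $I\subset[x,x+\delta)$ of length at least $\delta2^{-D}$, whose left end is a proposal made at a date in $A$, such that with probability at least $1-C/D$*
$$
-\sum_{t\in A}1\{x_t>\theta\}\zeta_t\ge c_1D\sqrt m\qquad\text{for all }\theta\in I.
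$$
*Here $c_1>0$ depends only on the law of $\zeta_t$.*

*Proof.* Let $i^*$ be the last stage that meets $A$, and let $I$ be the upper half of the interval in force at that stage. Take $\theta\in I$. The proposal at stage $i^*$ does not exceed $\theta$. The proposal at a stage $i<i^*$ exceeds $\theta$ exactly when $Z_i>0$.

The left side therefore equals $\sum_{i<i^*}Z_i'1\{Z_i>0\}$, where $Z_i'=-\sum_{t\in A_i}\zeta_t$ and $A_i$ is the part of $A$ in stage $i$. By exchangeability, the $i$th term has mean $(|A_i|/m)EZ_i^+$. Also
$$2EZ_i^+=E|Z_i|\ge(EZ_i^2)^{3/2}(EZ_i^4)^{-1/2}\ge c\sqrt m .$$
Since $\sum_{i<i^*}|A_i|\ge Dm/4$, the total mean is at least $cD\sqrt m/8$. The terms are independent with total variance at most $Dm$. Chebyshev's inequality completes the proof. ∎

**Lemma 5.** *Let $f_i$ be independent random right-continuous functions that vanish near $-\infty$, with total variations $\|f_i\|_V$. Then*
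$$E\sup_\theta\Big|\sum_i\big(f_i(\theta)-Ef_i(\theta)\big)\Big|\le4\Big(\sum_iE\|f_i\|_V^2\Big)^{1/2}.$$

*Proof.* Symmetrize with random signs, at the cost of a factor 2, and condition on the $f_i$. Write $f_i(\theta)=\|f_i\|_V\,E[\chi_i1\{U_i\le\theta\}]$ for auxiliary variables $U_i$ and $\chi_i=\pm1$. By Jensen's inequality we may move this expectation outside the supremum. Now order the $U_i$ and apply Doob's $L^2$ inequality to the signed partial sums. ∎

### 6.2 Proofs of the theorems

**Proof of Theorem 1: sufficiency.** Put $\delta=\max\{\Delta_n,n^{-3}\}$, and define $g_n,\Omega_n$ as in Lemma 2.

*Step 1.* Apply (9) to the cell of length $n^{-1/3}$ that contains $X_{1t}$, with $q'=\max\{q_n,\lceil n^{0.9}\rceil\}$. The sets of dates in the definition of $\Omega_n$ then have maximal size $O_p(nv_n)$, where $v_n=u_n+n^{-0.1}$.

Either $g_n\le\ell_n$, or $q_n<g_n\le3\log n$. In both cases $g_nv_n^\nu\le\Gamma_n+o(1)$. So (2) and (5) give $g_n\Omega_n\to_p0$. When $\Delta_n\ge n^{-3}$, Lemma 2 with $e_t=d_t(\theta)$ finishes the proof.

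*Step 2.* Let $\Delta_n<n^{-3}$, and take the closed intervals of length $n^{-3}$ as sites. Let $T(I)$ be the set of dates on which either forecast lies in $I$. Let $\vartheta_t$ be the end of $I$ nearest to $X_{1t}$, and put $e_t(I)=d_t(\vartheta_t)1\{t\notin T(I)\}$.

For $t\notin T(I)$, the sign $\sigma_t(\cdot)$ is constant on $I$, so $d_t(\theta)\le d_t(\vartheta_t)$ there. By Lemma 1, for $\theta\in I$,
$$
\sum_td_t(\theta)\le\sum_te_t(I)+\sum_{t\in T(I)}\sigma_t(\theta)\xi_t .
$$
Lemma 2 handles the first sum.

For the second, (9) with $q'=q_n$ and $p=O(n^{-3})$ gives $\max_I|T(I)|=O_p(q_n)$. Let $\Omega_n'=\max_In^{-1}\sum_{t\in T(I)}w_t$. Then $\ell_n\Omega_n'\to_p0$ by (2) and (5).

If $\ell_n=q_n$, use $\xi_t^2\le w_t$ and the Cauchy–Schwarz inequality. The second sum is at most $(|T(I)|\,n\Omega_n')^{1/2}=o_p(\sqrt n)$, uniformly in $I$ and $\theta$.

If $\ell_n<q_n$, then $\Delta_n>0$, $\ell_n\ge\frac52\log n$ and $|\Theta_n|\le e^{2\ell_n}$. Assign each threshold to one site containing it. Apply (6) with $\lambda=K\ell_n/\sqrt n$ and take a union bound. With probability at least $1-e^{-\ell_n}$, the second sum is at most $\sqrt n\,(3/K+K\ell_n\Omega_n')$ for all $\theta\in\Theta_n$. Since $K$ is arbitrary, the claim follows. The result for the continuum covers the sample points. ∎

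**Proof of Theorem 1: necessity.** We first check that Model B lies in $\mathcal P(a,s)$.

*Densities and moments.* Type $k$ is displayed with probability at most $\pi_k$. Given the starts and the $\eta_t$, each forecast is then a translate of $U$. So both forecast densities are at most $1+\sum_k2^{k+1}\pi_k\le3$. The density of $Y_{t+1}$ is at most one. For $s<\infty$ we have $\sum_k\pi_kM_k^s=1$, and for $s=\infty$ the errors are bounded.

*Mixing.* Assign $\eta_{t+1}$ to date $t$. Suppose no spell that started by date 0 is still running at date $j$. Then the data from date $j$ onward equal a fixed function of the inputs dated after 0. The mixing coefficient at lag $j$ is therefore at most $\sum_{k:N_k>j}\pi_k$.

Let $k$ be the least type in this sum, and let $n=n_k$. The sum is at most $2\pi_k$. By the minimality of $q_n$, and since $j<N_k\le q_n-1$,
$$2\pi_k=u_n/2\le(q_n-1)/n<a(q_n-1)\le a(j).$$

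*The statistic.* Take $n=n_k$. By (4), some spell of type $k$ lies wholly in the sample with probability at least $1-e^{-\mu_k/2}$. Select the first such spell.

The expected number of type-$k$ spells meeting the sample is at most $4\mu_k$. Two of them overlap in time with probability $O(\mu_k\pi_k)\to0$. Two of them have intersecting intervals $[U,U+\delta_k)$ with probability $O(\mu_k^22^k\delta_k)\to0$.

The indicators that a date is covered by a lower type have mean at most $1/3$. They are $N_{k-1}$-dependent and independent of the type-$k$ starts. By Chebyshev's inequality, at least half the dates of the selected spell are uncovered, except with probability $O(N_{k-1}/N_k)\to0$.

Condition on all starts and locations, outside these exceptional events. Apply Lemma 4 to the displayed dates of the selected spell. The interval $I$ contains a point of $\Theta_n$, and its left end is a sample point. Forecasts of type $i$ lie in $(2^{-i},2^{-i+1})$, so no other spell contributes at $\theta\in I$. By (3), with conditional probability $1-O(1/D_k)$,
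$$
n^{-1/2}\sum_td_t(\theta)\ge c_1G_k-n^{-1/2}\sum_{t\in\text{spell}}R_t^{\delta_k}\qquad(\theta\in I).
$$
The last term has mean at most $N_k/n\to0$, and $G_k$ is bounded away from zero. Hence
$$
P(\hat S_{n_k}\ge c_1G_k/2)\ge1-e^{-\mu_k/2}-o(1).\tag{10}
$$
In Case I, both $\mu_k$ and $G_k$ tend to infinity. ∎

**Proof of Corollary 1.** In the first row $\ell_n$ is bounded. In the second row, (2) says that $u_n=o(1/\log n)$ or $u_n=O((\log n)^{-1/\nu})$, respectively. In the third it says that $q_n=o(\sqrt n)$ or $q_n=O(n^{\nu/(1+\nu)})$. For an integer $x$, we have $q_n\le x$ exactly when $a(x)\le x/n$. This gives the table.

For the last claim, choose increasing $n_k\ge k^3$ with $\log(e+1/(\sqrt{n_k}\Delta_{n_k}))\ge k^2$. Put $n_0=0$ and $a(j)=1/k$ for $n_{k-1}<j\le n_k$. Then $q_{n_k}\ge n_k/k$, so $\Gamma_{n_k}\ge k$. ∎

**Proof of Theorem 2.** (a) Here $g_n$ is bounded. The ergodic Glivenko–Cantelli theorem gives $\sup_x\#\{t\le n:|X_{1t}-x|\le n^{-1/3}\}=o_p(n)$. So $\Omega_n\to_p0$ by (5), and Lemma 2 applies.

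(b) Step 1 above uses no property of the competitor beyond Assumption 1.

(c) Put $\lambda=(\Lambda_n/n)^{1/3}$. If $\lambda\ge\kappa^2$, the bound $d_t(\theta)\le|\xi_t|\le C$ suffices. Otherwise $|\Theta_n|\le2e^{\Lambda_n}$. By (7) and a union bound, with probability tending to one,
$$
\sum_td_t(\theta)\le\frac{3\Lambda_n}\lambda+\lambda\bar w\,\#\{t\le n:|X_{1t}-\theta|\le\lambda\bar w/\kappa\}\qquad(\theta\in\Theta_n).
$$
The count is at most $Cn\lambda+O_p(\sqrt n)=O_p(n\lambda)$, uniformly in $\theta$. The right side is thus $O_p(n^{1/3}\Lambda_n^{2/3})$. This is the cube-root balance familiar from Kim and Pollard (1990).

In Model A, $\Lambda_n\ge\frac12\log n$. For large $n$, therefore,
$$r2^{-D}\ge c_0e^{-2\Lambda_n/3-\Lambda_n/16}\ge e^{-\Lambda_n}\ge\Delta_n .$$
Also $nr/4\le Dm\le nr/2$, so the run is completed with probability tending to one. Condition on the benchmark and apply Lemma 4 to all dates of the run. At some $\theta\in\Theta_n$, the terms $\zeta_t$ in (3) contribute at least
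$$c_1D\sqrt m\ge(c_1c_0/6)\,n^{1/3}\Lambda_n^{2/3}.$$
The sum of the $R_t^{2r}$ over the run has mean and variance at most $nr^2$, which tends to infinity. With probability tending to one it is at most $2nr^2=2c_0^2n^{1/3}\Lambda_n^{2/3}$. Take $c_0\le c_1/24$. ∎

**Proof of Theorem 3.** For any $x$, Markov's inequality gives $P(\hat c_n>x)\le\gamma^{-1}P(\hat S_n^*>x)$. It suffices to show that $\hat S_n^*$ is negligible relative to our lower bounds on $\hat S_n$.

Let $l_i$ be the block lengths, so that $\sum_il_i=n$ and $E\sum_il_i^2\le2nb_n$. Given the lengths, $W_t$ is a sum of independent Bernoulli$(l_i/n)$ variables. Hence $E(W_t-1)^2\le1$. Given the lengths and the data, the block sums $f_i$ of the functions $d_t$ are independent, and their means add to $\sum_td_t$. So Lemma 5 applies to them.

(b) By (3), $\|d_t\|_V\le4$ on active dates and $d_t=0$ otherwise. Thus $E\sum_i\|f_i\|_V^2\le C(nr+nb_nr^2)$, and $\hat S_n^*=O_p(\sqrt r+r\sqrt{b_n})$. This is $o_p(\sqrt n\,r^2)$, because $nr^3\to\infty$ and $b_n=o(nr^2)$. Theorem 2(c) gives $\hat S_n\ge c\sqrt n\,r^2$ with probability tending to one.

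(a) Use Model B in Case I, with $n=n_k$. Split $d_t$ according to the displayed type.

*Types above $k$.* Such a spell meets the sample with probability at most $\sum_{i>k}(n_k\pi_i/N_i+\pi_i)\le\sum_{i>k}(2i+1)4^{-i}$, which tends to zero.

*Types below $k$.* Lower types have priority. So this part of $d_t$ is stationary and depends only on the inputs of the last $N_{k-1}$ dates. Its variation is at most $4\max_{i<k}M_i$. Condition on the $W_t$. The means cancel because $\sum_t(W_t-1)=0$. Apply Lemma 5 within each residue class of dates modulo $N_{k-1}$. The expected absolute contribution to $\hat S_n^*$ is at most $CN_{k-1}\max_{i<k}M_i\le CG_k/k$.

*Type $k$.* Write $d_t^{(k)}$ for this part, and drop the subscript $k$ from the parameters. Let $J$ be an interval of $l$ sample dates. Let $A$ be the number of type-$k$ spells that meet $J$, and let $T$ be the total length of their intersections with $J$. Then $ET=\pi l$. Independence of the starts gives
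$$E[AT]\le(1+EA)\,ET\le5\mu\pi l .$$

Group the displayed type-$k$ dates of $J$ by spell and stage. There are at most $A(2+l/m)$ groups, and both forecasts are constant within each. By (3),
$$
\Big\|\sum_{t\in J}d_t^{(k)}\Big\|_V\le2M\sum_{\text{groups}}\Big|\sum_{t\in\text{group}}\zeta_t\Big|+2\sum_{t\ \text{in a group}}R_t^{\delta}.
$$
Given the starts, the first sum has second moment at most $A(2+l/m)T$. The second has second moment at most $2T$, since $n\delta^2=1$. Hence
$$E\Big\|\sum_{t\in J}d_t^{(k)}\Big\|_V^2\le C\mu M^2\pi l(1+l/m).$$

A bootstrap block consists of at most two such intervals. Using $\pi n\le2\mu N$ and $nG_k^2=M^2ND$, the type-$k$ block sums satisfy
$$
E\sum_i\|f_i\|_V^2\le C\mu M^2\pi n\Big(1+\frac{b_n}m\Big)\le C\mu^2nG_k^2\Big(\frac1D+\frac{b_n}N\Big)\le\frac{CnG_k^2}k .
$$
Lemma 5 and the two preceding cases give $\hat S_{n_k}^*=o_p(G_k)$. Together with (10), this proves (a). ∎

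## References

- Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. *Econometrica* 81.
- Ben-David, S., D. Pál and S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- Davydov, Yu. A. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.* 18.
- Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10.
- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Diebold, F. X. and R. S. Mariano (1995). Comparing predictive accuracy. *J. Bus. Econom. Statist.* 13.
- Doukhan, P., P. Massart and E. Rio (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30.
- Ehm, W., T. Gneiting, A. Jordan and F. Krüger (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. B* 78.
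- Ehm, W. and F. Krüger (2018). Forecast dominance testing via sign randomization. *Electron. J. Stat.* 12.
- *The empirical process of strongly mixing data* (2026). arXiv:2612.26461.
- Escanciano, J. C. (2007). Weak convergence of non-stationary multivariate marked processes with applications to martingale testing. *J. Multivariate Anal.* 98.
- Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* 52.
- Kim, J. and D. Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Koul, H. L. and W. Stute (1999). Nonparametric model checks for time series. *Ann. Statist.* 27.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning* 2.
- Pohle, M.-O., T. Zahn and S. Lerch (2026). Uncertainty quantification in forecast comparisons. arXiv:2605.03997.
- Politis, D. N. and J. P. Romano (1994). The stationary bootstrap. *J. Amer. Statist. Assoc.* 89.
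- Rakhlin, A., K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161.
- Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer.
- Yen, Y.-M. and T.-J. Yen (2017). Testing forecast accuracy of expectiles and quantiles with the extremal consistent loss functions. arXiv:1707.02048.
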